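# The Cost of Training PINNs for Nonlinear Elliptic Equations: A Complete Error Analysis and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear elliptic equations, projected stochastic gradient descent (PSGD) is known to train a physics-informed neural network (PINN) to accuracy $\epsilon$ at a cost $\mathcal O(\epsilon^{-c})$, where $c$ depends only on the dimension $d$ and the smoothness $m$. We study the same question for nonlinear Dirichlet problems on a ball that have a $C^m$ solution, with $d\ge2$ and $m\ge3$. For fully nonlinear equations whose nonlinearity has bounded derivatives and whose linearization at the solution is elliptic, restarted PSGD on a modified loss reduces the PINN loss to $\mathcal O(\epsilon^2)$ at a cost $\mathcal O(\epsilon^{-c(d,m)-\nu})$. Here $\nu$ is the dimension of the kernel of the linearization. No monotonicity, convexity, uniqueness or stability is assumed. Under the non-uniform exponential time hypothesis, a worst-case exponent proportional to $\nu$ is necessary for every algorithm, even for arbitrarily weak semilinear perturbations of a linear equation. Under the same hypothesis, the optimal cost exponent for $\Delta v+g(x,v)=0$ with a nonlinearity of large size $\Lambda$ has exact order $\Lambda^{(d-1)/2}$. The exponents of the network size and of the number of collocation points do not depend on $\Lambda$.

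**AMS subject classifications:** 65N15, 65Y20, 35J61, 68Q17

**Key words:** Physics-informed neural networks, complete error analysis, nonlinear elliptic equations, optimization error, eigenvalue multiplicity.

## 1 Introduction

A PINN approximates the solution of a partial differential equation by minimizing a sampled residual over a class of neural networks [21]. Its error has three sources: approximation, sampling and optimization. An analysis is called complete when it controls all three for a specified training algorithm; see [16] for a survey. Building on [15], Jiao, Li, Sun, Wu and Yang [14] gave such an analysis for linear second-order elliptic equations. Their network size, sample size and number of PSGD steps are powers of $1/\epsilon$. The exponents can be chosen to depend only on $d$ and $m$, and the size of the coefficients affects only the constants.

That argument needs the loss to be convex in the outer weights, which fails for nonlinear equations. Difficulties of the tangent kernel approach in the nonlinear case are described in [3]. There are positive results under structural assumptions, such as global convergence for a class of nonlinear equations [22] and methods based on the Cordes condition [12]. These leave two questions open. Can the non-convex loss of a general nonlinear elliptic equation be minimized at polynomial cost? If so, can the exponent again be independent of the equation?

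We answer both questions for Dirichlet problems on a ball with a $C^m$ solution, under the regularity assumptions of Section 2.1. The answer to the first is yes. Restarted PSGD on a modified loss has cost $\mathcal O(\epsilon^{-c(d,m)-\nu})$, where $\nu$ is the nullity of the linearized equation (Theorem 3.2).

The answer to the second is no, assuming the non-uniform exponential time hypothesis (ETH). For the scalar equation $\Delta v+g(x,v)=0$, let $\alpha(\Lambda)$ be the best cost exponent of any algorithm when $g(\cdot,0)$ and $\partial_ug$ have $C^m$ norm at most $\Lambda$. Theorem 4.2 states that, for large $\Lambda$,

$$c\,\Lambda^{(d-1)/2}\le\alpha(\Lambda)\le C\,\Lambda^{(d-1)/2}.$$

Only the lower bound uses ETH. The size of the nonlinearity therefore moves from the constant into the exponent, whatever the architecture, the amount of over-parameterization or the optimizer. The obstruction is purely one of optimization. On the hard instances, small networks and few collocation points suffice, and a polynomially small loss guarantees a small error.

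The upper bound combines the over-parameterization argument of [14, 15] with a least-squares form of the Lyapunov–Schmidt reduction, whose numerical use appears for instance in [4]. Convexity is replaced by an inequality of the weak quasi-convexity type [10]. Our bound on the nullity is a version for the ball of the vanishing order estimates in [2, 7].

The lower bound rests on a new spectral lemma: an arbitrarily small change of a potential can impose any linear relations on the values of its kernel functions at a set of interpolation points. Constructions of this kind usually require the products of eigenfunctions to be linearly independent, as in the work of Colin de Verdière [6] and Poláčik [20]. Such independence can fail for the large eigenspaces that we need. We remove the requirement by a second-order argument, using an open mapping theorem from control theory [1]. We then encode a satisfiability problem in the kernel by a sign condition of Landesman–Lazer type [18]. Earlier hardness results for elliptic problems, such as [17], concern time polynomial in $\log(1/\epsilon)$ and do not restrict the exponent of $1/\epsilon$.

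Section 2 describes the problem, the networks and the algorithm. Section 3 contains the complete error analysis. Section 4 proves the lower bound and the main result. Two spectral lemmas are proved in the appendices.

### 1.1 Notation

Throughout, $d\ge2$, $m\ge3$, and $\mathcal D$ is the open unit ball of $\mathbb R^d$. We write $[k]=\{1,\dots,k\}$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $\Delta_\tau$ for the Laplace–Beltrami operator of $\partial\mathcal D$. The $C^s$ norm is the largest supremum of a partial derivative of order at most $s$. The second-order jet of $v$ is $\jmath v=(v,\nabla v,\nabla^2v)$.

Unless stated otherwise, the positive constants $c$ and $C$ may depend on the family of equations under consideration, but not on its individual members or on $\epsilon$. A quantity is *polynomial* if it is $\mathcal O(\epsilon^{-c(d,m)})$ with an exponent depending only on $d$ and $m$.

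## 2 Preliminaries

### 2.1 Problem set-up

Consider

$$F(x,\jmath v(x))=0\ \text{ in }\mathcal D,\qquad v=0\ \text{ on }\partial\mathcal D,\tag{2.1}$$

with the usual PINN loss

$$\mathcal J(v):=\|F(\cdot,\jmath v)\|_{L^2(\mathcal D)}^2+\|v\|_{L^2(\partial\mathcal D)}^2 .$$

Write $p$ for the jet variable. We make three assumptions.

- **(A1)** $\|F(\cdot,0)\|_{C^1}\le R$ and $\|\partial_pF\|_{C^1}\le R$, the latter over all $(x,p)$.
- **(A2)** Problem (2.1) has a solution $v_*$ with $\|v_*\|_{C^m(\bar{\mathcal D})}\le1$.
- **(A3)** With $a_*:=\partial_pF(\cdot,\jmath v_*)$, the operator $e\mapsto a_*\cdot\jmath e$ is uniformly elliptic.

The *nullity* of an elliptic operator is the dimension of its kernel in $H^2\cap H_0^1$. It is always finite. A family of problems with a common $R$ *has nullity at most $\nu$* if every $a$ in the $C^0$ closure of its coefficients $a_*$ defines a uniformly elliptic operator of nullity at most $\nu$. This closure is compact, because the $a_*$ are bounded in $C^1$. A single problem is an admissible family.

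Our main example is the semilinear equation

$$\Delta v+g(x,v)=0\ \text{ in }\mathcal D,\qquad v=0\ \text{ on }\partial\mathcal D.\tag{2.2}$$

Set

$$\|g\|_*:=\max\big\{\|g(\cdot,0)\|_{C^m(\bar{\mathcal D})},\ \|\partial_ug\|_{C^m(\bar{\mathcal D}\times\mathbb R)}\big\}.$$

Let $\mathcal G_\Lambda$ be the family of problems (2.2) that satisfy $\|g\|_*\le\Lambda$ and (A2).

A *solver* is a randomized algorithm that receives $\epsilon$ and can request the values of the nonlinearity and its derivatives at dyadic points, to any precision. Its *cost* $T$ is the number of bit operations. It outputs a tanh network of any architecture with rational weights. The lower bound uses only that the output is $C^2$, is $2^{\mathcal O(T)}$-Lipschitz, and can be evaluated in time bounded by a fixed polynomial in $T$ and the number of bits. It therefore also covers solvers that output splines or polynomials.

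**Definition 2.1.** The exponent $\alpha(\Lambda)$ is the infimum of all $\alpha$ for which some solver of cost $\mathcal O(\epsilon^{-\alpha})$ attains $\mathcal J(v)\le\epsilon^2$ with probability at least $2/3$, for all small $\epsilon$ and all problems in $\mathcal G_\Lambda$. The implied constant may depend arbitrarily on $\Lambda$.

### 2.2 Neural network class

We use the parallel networks of [14],

$$v_{\omega,\delta}=\sum_{i=1}^q\delta_i\Phi_{\omega_i}.$$

Each $\Phi_{\omega_i}$ is a tanh sub-network with weights $\omega_i\in\mathbb R^{\mathfrak G}$. Its width, its depth and $\mathfrak G$ depend only on $d$ and $m$. The next lemma restates Theorem 3.2 and Lemmas A.1–A.3 of [14] after an affine change of variables. The construction there depends on the target only through a bound on its $C^m$ norm.

**Lemma 2.1.** *For small $\epsilon$ there are polynomial integers $P,Q\ge1$ with the following properties.*

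*(i) If $\|v\|_{C^m}\le1$, then $\|v-\sum_{k=1}^P\bar\delta_k\Phi_{\bar\omega_k}\|_{C^2}\le\epsilon$ for some weights with $\|\bar\delta\|_1\le P$ and $\|\bar\omega_k\|_\infty\le P$.*

*(ii) If $\|\omega\|_\infty,\|\omega'\|_\infty\le2P$, then $\|\Phi_\omega\|_{C^2}\le Q$ and $\|\Phi_\omega-\Phi_{\omega'}\|_{C^2}\le Q\|\omega-\omega'\|_2$.*

### 2.3 Projected stochastic gradient descent with anchors

Each run of the algorithm makes a coarse guess of the solution and a precise guess of $\nu$ of its moments.

A *seed* consists of a polynomial $u_0$ with rational coefficients, a rational number $r>0$, and monomials $\chi_1,\dots,\chi_\nu$. Put $\mathcal Mv:=(\langle\chi_j,v\rangle)_{j\in[\nu]}$. An *anchor* is a point $\zeta\in(\epsilon\mathbb Z)^\nu$ with $\|\zeta\|_\infty\le|\mathcal D|$.

Fix a piecewise polynomial $\sigma\in C^2(\mathbb R)$ with $\sigma(t)=t$ on $[-1,1]$, $|\sigma|\le2$ and $0\le\sigma'\le1$. With $p^0=\jmath u_0(x)$ and $\sigma$ applied coordinatewise, define

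$$\pi:=p^0+r\,\sigma\big((p-p^0)/r\big),\qquad \widetilde F(x,p):=F(x,\pi)+\partial_pF(x,p^0)\cdot(p-\pi).$$

Thus $\widetilde F=F$ when $\|p-p^0\|_\infty\le r$. The training loss is $\mathcal L(v):=\|\mathcal R(v)\|^2$, where

$$\mathcal R(v):=\big(\widetilde F(\cdot,\jmath v),\ (1-\Delta_\tau)v,\ \mathcal Mv-\zeta\big)\in L^2(\mathcal D)\times L^2(\partial\mathcal D)\times\mathbb R^\nu .$$

For independent uniform points $S,S'\in\mathcal D$ and $S''\in\partial\mathcal D$, it has the unbiased estimate

$$\ell(v):=|\mathcal D|\,\widetilde F(S,\jmath v(S))^2+|\partial\mathcal D|\,\big[(1-\Delta_\tau)v(S'')\big]^2+\sum_{j=1}^\nu\big[|\mathcal D|(\chi_jv)(S)-\zeta_j\big]\big[|\mathcal D|(\chi_jv)(S')-\zeta_j\big].$$

A run starts from $\delta^{(0)}=0$ and independent inner weights uniform on $[-P,P]$. With fresh points at each step, it iterates

$$(\omega,\delta)^{(t+1)}=\mathrm{Proj}\big\{(\omega,\delta)^{(t)}-\gamma\nabla_{\omega,\delta}\,\ell(v_t)\big\},\qquad v_t:=v_{\omega^{(t)},\delta^{(t)}},\quad\gamma=T_{\rm iter}^{-1}.\tag{2.3}$$

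The projection is onto $\{\|\omega-\omega^{(0)}\|_2\le P\}\times\{\|\delta\|_1\le P\}$.

We perform one run for every anchor and every seed whose binary description has length at most $\log_2\log(1/\epsilon)$. All runs share the same initialization and the same collocation points. The iterates $v_t$, $0\le t<T_{\rm iter}$, of all runs are the *candidates*. The output $v_{\mathcal A}$ is the candidate that minimizes a Monte Carlo estimate $\widehat{\mathcal J}$ of $\mathcal J$, computed from $N_{\rm test}$ new pairs of interior and boundary points.

## 3 Complete error analysis

In this section we fix a family of nullity at most $\nu$.

### 3.1 Error decomposition

For a given problem and seed, let

$$Ae:=\big(a_*\cdot\jmath e,\ (1-\Delta_\tau)e,\ \mathcal Me\big).$$

**Lemma 3.1.** *There are a constant $C_0$ and a finite set of seeds such that, for each problem in the family, one of these seeds satisfies $\|v_*-u_0\|_{C^2}\le r$ and*

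$$\|e\|_{H^2}\le C_0\|Ae\|,\qquad\big\|\big(\partial_p\widetilde F(\cdot,p(\cdot))-a_*\big)\cdot\jmath e\big\|_{L^2}\le\tfrac15\|Ae\|\tag{3.1}$$

*for all $e\in C^2(\bar{\mathcal D})$ and all measurable $p(\cdot)$.*

*Proof.* Let $a$ belong to the closure of the coefficients. The global $H^2$ estimate [9, Theorem 9.13] and the trace theorem give

$$\|e\|_{H^2}\le C\big(\|a\cdot\jmath e\|_{L^2}+\|(1-\Delta_\tau)e\|_{L^2(\partial\mathcal D)}+\|e\|_{L^2}\big).$$

Monomials span a dense subspace of $L^2$, so we can choose $\nu$ of them for which $\mathcal M$ is injective on the kernel. The last term can then be replaced by $|\mathcal Me|$. Otherwise, by Rellich's theorem, a normalized sequence of counterexamples would have a nonzero limit in the kernel with $\mathcal Me=0$.

The resulting estimate persists, with twice the constant, in a $C^0$ neighborhood of $a$. By compactness, finitely many choices of monomials give the first inequality with a single $C_0$.

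If $\|v_*-u_0\|_{C^2}\le r$, each $\partial_{p_i}\widetilde F(x,p)$ is a convex combination of two values of $\partial_{p_i}F(x,\cdot)$ at points within $3r$ of $\jmath v_*(x)$. Hence $|\partial_p\widetilde F-a_*|\le C(d)Rr$. A sufficiently small $r$ gives the second inequality. Finally, the unit ball of $C^3$ has a finite $r$-net in $C^2$ consisting of rational polynomials. □

For small $\epsilon$, the algorithm uses all the seeds of Lemma 3.1. Fix a run that has the appropriate seed and an anchor with $\|\mathcal Mv_*-\zeta\|_\infty\le\epsilon$. We call it the *good run*.

**Theorem 3.1.** *In the good run, all $v,w\in C^2(\bar{\mathcal D})$ satisfy*

$$c\,\|v-v_*\|_{H^2}^2\le\underbrace{D\mathcal L(v)[v-w]}_{\text{optimization}}+\underbrace{C\|w-v_*\|_{C^2}^2}_{\text{approximation}}+C\epsilon^2 .$$

*Proof.* Let $e=v-w$. By (3.1), both $\mathcal R(v)-\mathcal R(w)$ and $D\mathcal R(v)e$ lie within $\frac15\|Ae\|$ of $Ae$. Therefore

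$$\|Ae\|\le\tfrac54\|\mathcal R(v)-\mathcal R(w)\|,\qquad\big\|D\mathcal R(v)e-\mathcal R(v)+\mathcal R(w)\big\|\le\tfrac12\|\mathcal R(v)-\mathcal R(w)\|.\tag{3.2}$$

The second inequality gives

$$D\mathcal L(v)[e]=2\langle\mathcal R(v),D\mathcal R(v)e\rangle\ge\|\mathcal R(v)\|^2-3\|\mathcal R(v)\|\|\mathcal R(w)\|\ge\tfrac12\mathcal L(v)-\tfrac92\mathcal L(w).$$

Since $\mathcal R(v_*)=(0,0,\mathcal Mv_*-\zeta)$, we have $\mathcal L(w)\le C(\|w-v_*\|_{C^2}^2+\epsilon^2)$. The first inequalities of (3.1) and (3.2), applied to the pair $v,v_*$, give $\|v-v_*\|_{H^2}^2\le C(\mathcal L(v)+\epsilon^2)$. Combining these three estimates proves the claim. □

### 3.2 Approximation error

Choose

$$\tau=\frac{\epsilon}{PQ},\qquad G=\Big\lceil\frac{P^4Q^2}{\epsilon^2}\Big\rceil,\qquad J=\Big\lceil\Big(\frac{2P\sqrt{\mathfrak G}}{\tau}\Big)^{\mathfrak G}\log(20PG)\Big\rceil,\qquad q=PGJ.$$

The next lemma uses the replication argument of [14, Section 3.3].

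**Lemma 3.2.** *With probability at least $19/20$ over the initialization, there is a vector $\delta^*$, depending only on $\omega^{(0)}$ and $v_*$, such that $\|\delta^*\|_1\le P$, $\|\delta^*\|_2\le\epsilon$, and*

$$\|v_{\omega,\delta^*}-v_*\|_{C^2}\le3\epsilon\qquad\text{whenever }\|\omega-\omega^{(0)}\|_2\le P.$$

*Proof.* Take $\bar\omega_k,\bar\delta_k$ from Lemma 2.1. Divide the sub-networks into $PG$ groups of size $J$, and assign $G$ groups to each $k$. A given initial weight vector lies within $\tau$ of $\bar\omega_k$ with probability at least $(\tau/(2P\sqrt{\mathfrak G}))^{\mathfrak G}$. By a union bound, with probability at least $19/20$ every group contains such a vector.

Select one in each group, give it the outer weight $\bar\delta_k/G$, and set all other outer weights to zero. Then $\|\delta^*\|_1\le P$ and $\|\delta^*\|_2\le P/\sqrt G\le\epsilon$. Lemma 2.1 and the Cauchy–Schwarz inequality give

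$$\|v_{\omega,\delta^*}-v_*\|_{C^2}\le\epsilon+PQ\tau+Q\|\delta^*\|_2\|\omega-\omega^{(0)}\|_2\le3\epsilon.\qquad\square$$

### 3.3 Optimization error

Let $T_{\rm iter}=\lceil qP^2Q^4\epsilon^{-2}\rceil$.

**Lemma 3.3.** *Conditionally on an initialization as in Lemma 3.2, the good run satisfies*

$$\frac1{T_{\rm iter}}\sum_{t<T_{\rm iter}}\mathbb E\,\|v_t-v_*\|_{H^2}^2\le C\epsilon^2 .$$

*Proof.* Every iterate has $\|v_t\|_{C^2}\le PQ$, so $\|\nabla_\delta\ell(v_t)\|_2^2\le CqP^2Q^4$. The projection acts separately on $\delta$ and is nonexpansive. Hence

$$\|\delta^{(t+1)}-\delta^*\|_2^2\le\|\delta^{(t)}-\delta^*\|_2^2-2\gamma\,\nabla_\delta\ell(v_t)\cdot(\delta^{(t)}-\delta^*)+C\gamma^2qP^2Q^4.\tag{3.3}$$

Put $w_t=v_{\omega^{(t)},\delta^*}$. The network is linear in $\delta$, so the conditional expectation of the scalar product in (3.3) is $D\mathcal L(v_t)[v_t-w_t]$. Summing over $t$ and using $\gamma T_{\rm iter}=1$ gives

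$$\frac1{T_{\rm iter}}\sum_{t<T_{\rm iter}}\mathbb E\,D\mathcal L(v_t)[v_t-w_t]\le\tfrac12\|\delta^*\|_2^2+C\gamma qP^2Q^4\le C\epsilon^2 .$$

Now apply Theorem 3.1 with $w=w_t$, together with Lemma 3.2. □

### 3.4 Statistical error and total error

Let $\varepsilon_{sta}$ be the maximum of $|\mathcal J-\widehat{\mathcal J}|$ over all candidates, and take $N_{\rm test}=\lceil P^4Q^4\epsilon^{-5}\rceil$. There are at most $C\epsilon^{-\nu}T_{\rm iter}\log(1/\epsilon)$ candidates, and each sampled loss is at most $CP^2Q^2$. By Hoeffding's inequality, for small $\epsilon$,

$$\mathbb P(\varepsilon_{sta}>\epsilon^2)\le C\epsilon^{-\nu}T_{\rm iter}\log(1/\epsilon)\,e^{-c/\epsilon}\le\tfrac1{20}.\tag{3.4}$$

**Theorem 3.2.** *Consider a family of problems (2.1) that satisfy (A1)–(A3) and have nullity at most $\nu$. There are $C$ and $\epsilon_0$, depending on the family, such that for $\epsilon<\epsilon_0$ and each problem in the family, with probability at least $4/5$,*

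$$\mathcal J(v_{\mathcal A})\le C\epsilon^2$$

*and some candidate lies within $C\epsilon$ of $v_*$ in $H^2(\mathcal D)$. The network size, the number of collocation points and the number of steps per run are $\mathcal O(\epsilon^{-c(d,m)})$. The total cost is $\mathcal O(\epsilon^{-c(d,m)-\nu})$.*

*Proof.* By Lemmas 3.2 and 3.3 and Markov's inequality, with probability at least $9/10$ some candidate $v$ satisfies $\|v-v_*\|_{H^2}\le C\epsilon$. By (A1) and the trace theorem, $\mathcal J(v)\le C\epsilon^2$. Since $\mathcal J(v_{\mathcal A})\le\mathcal J(v)+2\varepsilon_{sta}$, the loss bound follows from (3.4). There are $\mathcal O(\epsilon^{-\nu}\log(1/\epsilon))$ runs. Each one, together with the testing of its iterates, takes polynomially many operations.

It remains to account for rounding. The proof uses only the constraints on the iterates and the one-step inequality (3.3), so rounding errors are not amplified along the trajectory. The sampled losses and their gradients in $\delta$ are Lipschitz in the points and the weights, with polynomial constants. Working with $\mathcal O(\log(1/\epsilon))$ bits therefore changes (3.3) by at most $\gamma\epsilon^2$ and $\widehat{\mathcal J}$ by at most $\epsilon^2$. This affects only the constants. □

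**Remark 3.1.** Any stability estimate $\|v-v_*\|\le C\mathcal J(v)^\theta$ turns Theorem 3.2 into an error bound for $v_{\mathcal A}$, but the training does not need one. If the linearization is invertible, then $\nu=0$ and the exponent depends only on $d$ and $m$, as in the linear theory. The constants $C$ and $\epsilon_0$ come from compactness and are not explicit.

## 4 Lower bound for the optimization cost

We now show that the term $\nu$ in the exponent is necessary up to a constant factor.

**Assumption 4.1 (non-uniform ETH).** There is $c>0$ such that satisfiability of 3-CNF formulas with $N$ variables cannot be decided by Boolean circuits of size $\mathcal O(2^{cN})$.

The sparsification lemma [13] and the isolation lemma [5] are subexponential-time reductions, the second randomized, so they also apply to circuits. They give the following consequence of Assumption 4.1.

**(H)** There are $c_0>0$ and $L\in\mathbb N$ such that no circuits of size $\mathcal O(2^{c_0N})$ find the satisfying assignment of every uniquely satisfiable 3-CNF formula with $N$ variables, each occurring in at most $L$ clauses.

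### 4.1 Kernels of Schrödinger operators

Let $E(V)$ be the kernel of $\Delta+V$ in $H^2\cap H_0^1(\mathcal D)$. The first lemma determines how large it can be. Its proof is in Appendix A.

**Lemma 4.1.** *(i) If $\Lambda\ge1$ and $\|V\|_{C^1}\le\Lambda$, then $\dim E(V)\le C(d)\Lambda^{(d-1)/2}$.*

*(ii) For large $\Lambda$ there is a rational function $V_0$ with $\|V_0\|_{C^m(\bar{\mathcal D})}\le\Lambda$ and $\dim E(V_0)\ge c(d,m)\Lambda^{(d-1)/2}$.*

The second lemma allows us to prescribe linear relations in the kernel. It needs no transversality hypothesis. Its proof is in Appendix B.

**Lemma 4.2.** *Let $V_0\in C^\infty(\bar{\mathcal D})$ and $\nu=\dim E(V_0)$. Let $x_1,\dots,x_\nu\in\mathcal D$ be points for which $\mathrm{ev}(\phi):=(\phi(x_e))_{e\in[\nu]}$ is bijective on $E(V_0)$. For every subspace $X\subset\mathbb R^\nu$ there is a polynomial $b$, with arbitrarily small $C^m$ norm, such that $\mathrm{ev}$ maps $E(V_0+b)$ bijectively onto $X$.*

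Such points always exist, and they can be taken rational.

### 4.2 A combinatorial problem on a fixed subspace

For $k\ge1$, let $W=(\ell^{\,i})_{\ell,i\in[k]}$ and

$$X_k:=\{(y,Wy):y\in\mathbb R^k\}\subset\mathbb R^{2k}.$$

Grouping Boolean variables into a few large ones is standard in parameterized complexity; see, e.g., [19]. We need a version with only $\mathcal O(k)$ coordinates and a subspace that does not depend on the formula.

**Lemma 4.3.** *Fix $k$ and let $N$ be large. From a formula as in (H) one can construct, in randomized time polynomial in $n$ with an absolute exponent, an integer $n$ with $2^{N/k}\le n\le2^{17LN/k}$ and sets $S_1,\dots,S_{2k}\subset\{0,\dots,n-1\}$. With probability $1-o(1)$, the set $X_k\cap\prod_eS_e$ consists of a single point $z$, from which the satisfying assignment can be read.*

*Proof.* Assign each variable to one of $k$ groups and each clause to one of $k$ groups, independently and uniformly. The number of incidences between variable group $i$ and clause group $j$ has mean at most $LN/k^2$ and variance $\mathcal O(N)$. With probability $1-o(1)$, all these numbers are at most $w:=\lceil2LN/k^2\rceil$.

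Record truth values for these incidences as the binary digits of an integer $a_{ij}\in[0,2^w)$, with unused digits equal to zero. Call row $i$ *admissible* if it comes from an assignment to the variables of group $i$. Call column $j$ *admissible* if its values satisfy the clauses of group $j$. Matrices whose rows and columns are all admissible correspond bijectively to satisfying assignments.

Let $B=4^w$ and $n=B^{4k}$, which satisfies the stated bounds. For $i\in[k]$, let $S_i$ consist of the numbers

$$y_i=\sum_{j=1}^ka_{ij}B^{k+j-i}+\sum_{j=1}^ka'_{ji}B^{3k+i-j},$$

where $(a_{ij})_j$ is an admissible row $i$ and $(a'_{ji})_j$ is an admissible column $i$. A vector $y\in\prod_{i\le k}S_i$ thus encodes a matrix $a$ with admissible rows and a matrix $a'$ with admissible columns.

For large $N$ we have $k^{k+1}2^w\le B$, so no carries occur in $(Wy)_\ell=\sum_i\ell^iy_i$. For $|s|<k$, its base-$B$ digits in positions $k+s$ and $3k+s$ are

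$$\sum_i\ell^ia_{i,i+s}\qquad\text{and}\qquad\ell^s\sum_i\ell^ia'_{i,i+s},$$

where entries outside the matrix are zero. Let $S_{k+\ell}$ be the set of integers in $[0,n)$ whose digit $3k+s$ equals $\ell^s$ times digit $k+s$, for all $|s|<k$. Since $W$ is invertible, the conditions $(Wy)_\ell\in S_{k+\ell}$ for all $\ell$ hold exactly when $a=a'$. □

### 4.3 The hard equations

Put $\kappa:=3(m+d+3)$. We call a problem *well-conditioned at accuracy $\epsilon$* if, for all $v\in C^2(\bar{\mathcal D})$,

$$\mathcal J(v)\le\epsilon^{2\kappa}\quad\Longrightarrow\quad\|v-v_*\|_{L^2}\le\epsilon.\tag{4.1}$$

In particular, all classical solutions then lie within $\epsilon$ of $v_*$.

Let $V_0$ be a rational function without poles in $\bar{\mathcal D}$, with $\nu=\dim E(V_0)\ge2$, and let $k=\lfloor\nu/2\rfloor$. Apply Lemma 4.2 to $X_k$, or to $X_k\times\{0\}$ if $\nu$ is odd. This gives $V=V_0+b$ such that evaluation at $x_1,\dots,x_{2k}$ maps $E:=E(V)$ bijectively onto $X_k$. The potential $V$ does not depend on the formula or on $n$.

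Fix a piecewise polynomial $\beta\in C^{m+1}(\mathbb R)$ with $0\le\beta\le1$, $\beta=1$ on $[-1,1]$ and support in $[-2,2]$. Given the sets of Lemma 4.3, put $\rho=n^{-4}$ and

$$h_e(u):=1-\sum_{s\in S_e}\beta\Big(\frac{u-sn^{-2}}{\rho}\Big),\qquad\Theta(x,u):=\rho^{m+2}\sum_{e=1}^{2k}h_e(u)\prod_{i=1}^d\beta\Big(\frac{(x-x_e)_i}{\rho}\Big).$$

For large $n$ we have $0\le\Theta\le1$, and all derivatives of $\Theta$ of order at most $m+1$ are $\mathcal O(\rho)$. Define

$$g(x,u):=V(x)u+\Theta(x,u).$$

Let $v_*\in E$ be the function with $v_*(x_e)=z_en^{-2}$ for all $e\in[2k]$.

**Lemma 4.4.** *For large $n$, the function $v_*$ solves (2.2), $\|v_*\|_{C^m}\le1$, and the problem is well-conditioned at accuracy $n^{-3}$.*

*Proof.* All norms on $E$ are equivalent, so $\|v_*\|_{C^m}\le C/n\le1$. On the cube $\|x-x_e\|_\infty\le2\rho$ we have $|v_*(x)-z_en^{-2}|\le C\rho/n\le\rho$. Hence $\Theta(\cdot,v_*)=0$, and $v_*$ is a solution.

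Now suppose that $\mathcal J(v)\le n^{-6\kappa}$. Then $\mathcal J(v)\le\eta^4$ with $\eta:=\rho^{m+d+3}$.

**Step 1: The nonlinear term is small.** The space $X_k$ contains $(\mathbf 1,W\mathbf 1)$, whose entries are at least $1$. For large $n$, the corresponding $\phi_+\in E$ satisfies $\phi_+\ge\frac12$ on the cubes that support $\Theta$. Green's formula gives

$$\int_{\mathcal D}\Theta(\cdot,v)\phi_+=\int_{\mathcal D}\big(\Delta v+g(\cdot,v)\big)\phi_++\int_{\partial\mathcal D}v\,\partial_{\mathbf n}\phi_+\le C\eta^2 .$$

Since $0\le\Theta\le1$, it follows that $\int\Theta(\cdot,v)\le C\eta^2$ and $\|\Theta(\cdot,v)\|_{L^2}\le C\eta$. Consequently $\|\Delta v+Vv\|_{L^2}\le C\eta$.

**Step 2: The function is close to the kernel.** Let $\phi$ be the orthogonal projection of $v$ onto $E$. There is $\theta\in H^2\cap H_0^1$ with $(\Delta+V)\theta=v-\phi$ and $\|\theta\|_{H^2}\le C\|v-\phi\|_{L^2}$. Then

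$$\|v-\phi\|_{L^2}^2=\langle\Delta v+Vv,\theta\rangle+\int_{\partial\mathcal D}v\,\partial_{\mathbf n}\theta\le C\eta\|v-\phi\|_{L^2}.$$

Thus $\|v-\phi\|_{L^2}\le C\eta$. As $\Theta$ is $1$-Lipschitz in $u$, we also have $\int\Theta(\cdot,\phi)\le C\eta$.

**Step 3: Rounding.** If $h_e(\phi)=1$ on the whole cube $\|x-x_e\|_\infty\le\rho$, then $\int\Theta(\cdot,\phi)\ge\rho^{m+d+2}$. This contradicts Step 2 for large $n$. So each cube contains a point where $\phi$ is within $2\rho$ of $s_en^{-2}$, for some $s_e\in S_e$. Hence

$$|\phi(x_e)-s_en^{-2}|\le2\rho+C\rho\|\phi\|_{C^1}.$$

Since $\|\phi\|_{C^1}\le C\max_e|\phi(x_e)|$, this gives first $\|\phi\|_{C^1}\le C$ and then $|\phi(x_e)-s_en^{-2}|\le C\rho$.

The integer vector $(s_e)$ is therefore within $Cn^{-2}$ of $X_k$. Because $X_k$ is defined by fixed equations with integer coefficients, $(s_e)$ belongs to $X_k$ for large $n$. By Lemma 4.3 it equals $z$. We conclude that $\|v-v_*\|_{L^2}\le C\eta+C\rho\le n^{-3}$. □

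**Theorem 4.1.** *Under Assumption 4.1 there is an absolute constant $c_1>0$ with the following property. Let $V_0$ be a rational function without poles in $\bar{\mathcal D}$, let $\nu=\dim E(V_0)\ge2$, and let $\vartheta>0$. Consider the problems (2.2) that satisfy (A2) and $\|g-V_0u\|_*\le\vartheta$.*

*Suppose that a solver of cost $\mathcal O(\epsilon^{-\alpha})$ attains $\|v-v_*\|_{L^2}\le\epsilon$ with probability at least $2/3$, for all small $\epsilon$ and all such problems that are well-conditioned at accuracy $\epsilon$. Then*

$$\alpha\ge c_1\nu-1.$$

*Proof.* Choose $b$ with $\|b\|_{C^m}\le\vartheta/2$. Since polynomials are dense in $L^2$ and $E$ is finite-dimensional, there are polynomials $\theta_e$ with $\langle\phi,\theta_e\rangle=\phi(x_e)$ for all $\phi\in E$. The functions $V$ and $\theta_e$ are described by finitely many real numbers that do not depend on the formula. We build as many of their digits as are needed into the circuit.

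Given a formula as in (H), construct $g$ and run the solver with $\epsilon=n^{-3}$. By Lemma 4.4 the problem is admissible for large $N$. The values of $g$ and its derivatives can be computed from $V$ and the sets $S_e$, without knowledge of $z$.

If the solver succeeds, its output satisfies

$$n^2\langle v,\theta_e\rangle=z_e+\mathcal O(1/n),\qquad\|v\|_{L^2}\le C.$$

By Chebyshev's inequality, $n^5$ Monte Carlo samples determine all the integrals $\langle v,\theta_e\rangle$ to within $n^{-2}/4$, with probability $1-o(1)$. The Lipschitz bound on $v$ allows the use of sample points with $\mathcal O(T+\log n)$ bits. Rounding gives $z$, and hence the satisfying assignment.

The answer can be checked. We may therefore repeat the procedure polynomially many times in $N$ and fix one choice of random bits that works for all formulas of size $N$. As $T=\mathcal O(n^{3\alpha})$, the resulting circuit has size

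$$\mathcal O\big(n^{C_1(\alpha+1)}\big)=\mathcal O\big(2^{17C_1L(\alpha+1)N/k}\big),$$

where $C_1$ is absolute. By (H), $17C_1L(\alpha+1)\ge c_0k\ge c_0\nu/3$. □

### 4.4 Main result

**Theorem 4.2.** *Let $d\ge2$ and $m\ge3$. There are positive constants $c,C,\Lambda_0$, depending only on $d$ and $m$, such that the following statements hold for $\Lambda\ge\Lambda_0$.*

*(i) Unconditionally, $\alpha(\Lambda)\le C\Lambda^{(d-1)/2}$. This bound is attained by the algorithm of Section 2.3, with $\mathcal O(\epsilon^{-c(d,m)})$ weights and collocation points.*

*(ii) Under Assumption 4.1, $\alpha(\Lambda)\ge c\Lambda^{(d-1)/2}$.*

*Proof.* (i) For a problem in $\mathcal G_\Lambda$, the linearization is $\Delta+V_*$ with $V_*=\partial_ug(\cdot,v_*)$. These potentials satisfy $\|V_*\|_{C^1}\le2\Lambda$ and are bounded in $C^2$. Their uniform limits therefore also have $C^1$ norm at most $2\Lambda$. By Lemma 4.1(i), the family has nullity at most $C\Lambda^{(d-1)/2}$. Apply Theorem 3.2 with $\epsilon$ replaced by a small constant multiple of $\epsilon$.

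(ii) Take $V_0$ from Lemma 4.1(ii) with $\Lambda/2$ in place of $\Lambda$, and let $\vartheta=1$. The problems of Theorem 4.1 then belong to $\mathcal G_\Lambda$. Suppose that a solver as in Definition 2.1 has exponent $\alpha$, and run it with accuracy $\epsilon^\kappa$. By (4.1), it satisfies the hypothesis of Theorem 4.1 with exponent $\kappa\alpha$. Hence $\kappa\alpha\ge c_1\dim E(V_0)-1\ge c\Lambda^{(d-1)/2}$. □

**Remark 4.1.** For the linear equations in $\mathcal G_\Lambda$, resonant or not, the argument of [14] makes the loss small with an exponent independent of $\Lambda$. Under Assumption 4.1, Theorem 4.2 excludes every bound of the form $C(\Lambda)\epsilon^{-c(d,m)}$ for the whole family, however fast $C(\Lambda)$ grows. Since $\vartheta$ is arbitrary in Theorem 4.1, arbitrarily weak nonlinearities already cause this change.

**Remark 4.2.** The lower bound is a worst-case statement. The hard equations are resonant, and Theorem 3.2 shows that a hard family must contain or approach resonant equations. Their solutions are not exactly unique. They form a cluster that lies within the requested accuracy of $v_*$.

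## 5 Conclusion

For nonlinear elliptic problems on a ball that satisfy (A1)–(A3), a complete error analysis with polynomial cost holds without any further structure. The exponent contains one new term, the nullity of the linearization. Under the non-uniform ETH, no algorithm can reduce this term by more than a constant factor in the worst case, and for semilinear equations the optimal exponent has order $\Lambda^{(d-1)/2}$. We have not optimized the exponent $c(d,m)$, which is large, as it is in [14]. The best dependence on $\Lambda$ of the prefactor for non-resonant equations remains open.

## A Proof of Lemma 4.1

**Part (i).** Let $0\ne u\in E(V)$. By elliptic regularity, $u\in C^2(\bar{\mathcal D})$. By the Hartman–Wintner theorem [11], there is a nonzero homogeneous harmonic polynomial $Y$, of some degree $j$, such that

$$u=Y+o(|x|^j),\qquad\nabla u=\nabla Y+o(|x|^{j-1})\qquad\text{as }x\to0.$$

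We show that $j\le C\sqrt\Lambda$ by a frequency function argument in the spirit of [8]. We may assume that $j\ge1$ and $2j+d-2>\sqrt\Lambda$.

For $t\ge0$ and $\theta\in\mathbb S^{d-1}$, put $w(t,\theta)=e^{-(d-2)t/2}u(e^{-t}\theta)$ and $U(t,\theta)=e^{-2t}V(e^{-t}\theta)$. With primes denoting derivatives in $t$,

$$w''=\Big(-\Delta_\tau+\tfrac{(d-2)^2}{4}-U\Big)w,\qquad|U'|\le C\Lambda e^{-2t}.$$

Using norms and inner products in $L^2(\mathbb S^{d-1})$, define

$$I=\|w\|^2,\qquad\mathcal E=\|\nabla_\tau w\|^2+\tfrac{(d-2)^2}{4}\|w\|^2-\langle Uw,w\rangle-\|w'\|^2 .$$

Then $\mathcal E'=-\langle U'w,w\rangle$ and $\mathcal E(\infty)=0$. Moreover $I''=4\|w'\|^2+2\mathcal E$ and $(I')^2\le4I\|w'\|^2$. Where $I>0$, the frequency $\mathcal N=-I'/I$ therefore satisfies

$$\mathcal N'(t)\le-\frac{2\mathcal E(t)}{I(t)}\le\frac{C\Lambda e^{-2t}}{I(t)}\int_t^\infty I(s)\,ds.\tag{A.1}$$

The expansion at the origin gives $\mathcal N(\infty)=2j+d-2$.

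Let $(t_0,\infty)$ be the maximal interval on which $I>0$ and $\mathcal N>\sqrt\Lambda$. The function $I$ decreases there, so $I(t_0)>0$. The boundary condition gives $I(0)=0$. Hence $t_0>0$ and $\mathcal N(t_0)=\sqrt\Lambda$.

For $s\ge t\ge t_0$ we have $I(s)\le I(t)e^{-\sqrt\Lambda(s-t)}$. Thus (A.1) gives $\mathcal N'\le C\sqrt\Lambda e^{-2t}$, and integration yields $2j+d-2\le C\sqrt\Lambda$.

Filter $E(V)$ by the order of vanishing at the origin. The quotient of order $j$ embeds in the homogeneous harmonic polynomials of degree $j$, a space of dimension at most $C(j+1)^{d-2}$. Summing over $j\le C\sqrt\Lambda$ proves (i).

**Part (ii).** Take the Maxwell fish-eye potential

$$V_0(x)=\frac{(2j+d)(2j+d-2)}{(1+|x|^2)^2}.$$

Inverse stereographic projection $\Sigma$ maps $\mathcal D$ onto a hemisphere of $\mathbb S^d$. Let $Y$ be a spherical harmonic of degree $j$ on $\mathbb S^d$. By the covariance of the conformal Laplacian, $u=(1+|x|^2)^{-(d-2)/2}\,Y\circ\Sigma$ solves $\Delta u+V_0u=0$.

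If $Y$ is odd across the equator, then $u$ vanishes on $\partial\mathcal D$. Such $Y$ form a space of dimension $\binom{j+d-2}{d-1}$. Since $\|V_0\|_{C^m}\le C(d,m)j^2$, the choice $j=\lfloor c(d,m)\sqrt\Lambda\rfloor$ proves (ii). □

## B Proof of Lemma 4.2

We use the following second-order open mapping theorem [1, Theorem 20.3].

**Proposition B.1.** *Let $f$ be a smooth map from a neighborhood of $0\in\mathbb R^{n_1}$ to $\mathbb R^{n_2}$, and let $n_0$ be the codimension of the range of $Df(0)$. Suppose that, for every nonzero $\lambda$ orthogonal to this range, the quadratic form $\lambda\cdot D^2f(0)$ is negative definite on some $n_0$-dimensional subspace of $\ker Df(0)$. Then the image of every neighborhood of $0$ contains a neighborhood of $f(0)$.*

**Step 1: Reduction to a matrix.** Let $\phi_1,\dots,\phi_\nu$ be the basis of $E(V_0)$ with $\phi_i(x_e)=\delta_{ie}$. Let $\Pi$ be the orthogonal projection onto $E(V_0)$, and let $\Gamma=(-\Delta-V_0)^{-1}(1-\Pi)$, with values in $E(V_0)^\perp$. This operator is symmetric on $L^2$ and bounded on $C(\bar{\mathcal D})$.

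For small $b\in C(\bar{\mathcal D})$, put $U_b=(1-\Gamma b)^{-1}$. A function $u$ belongs to $E(V_0+b)$ exactly when $u=U_b\phi$ for some $\phi\in E(V_0)$ and $\Pi(bu)=0$. Define

$$M(b)_{ij}=\langle\phi_i,bU_b\phi_j\rangle=\langle\phi_i,b\phi_j\rangle+\langle b\phi_i,\Gamma(b\phi_j)\rangle+\mathcal O(\|b\|_\infty^3),\qquad Z(b)_{ej}=(U_b\phi_j)(x_e).$$

The Neumann series shows that $M(b)$ is symmetric and that $Z(b)=1+\mathcal O(\|b\|_\infty)$. Set

$$f(b):=Z(b)^{-\mathrm T}M(b)Z(b)^{-1}.$$

This is an analytic map into the symmetric matrices, with $f(0)=0$. By construction, $\mathrm{ev}$ maps $E(V_0+b)$ bijectively onto $\ker f(b)$.

It suffices to show that $f$ is open at $0$ on some finite-dimensional space of polynomials. Arbitrarily small $b$ in that space will then make $f(b)$ a positive multiple of the orthogonal projection onto $X^\perp$.

We have $Df(0)b=(\langle\phi_i,b\phi_j\rangle)_{ij}$. A symmetric matrix $\lambda$ is orthogonal to the range exactly when

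$$K(x,y):=\sum_{i,j}\lambda_{ij}\phi_i(x)\phi_j(y)$$

vanishes on the diagonal. On $\ker Df(0)$ the factors $Z$ do not contribute at second order. The quadratic part of $\lambda\cdot f$ there is

$$\mathcal Q_\lambda(b):=\langle b,\mathcal Kb\rangle,\qquad\mathcal Kb:=\sum_{i,j}\lambda_{ij}\phi_i\,\Gamma(\phi_jb).$$

**Step 2: The form $\mathcal Q_\lambda$ has infinite negative index.** Let $\lambda\ne0$ be orthogonal to the range. Each $K(x,\cdot)$ belongs to $E(V_0)$ and vanishes at $x$, and $K$ is not identically zero. Let $r$ be the smallest order of vanishing of $K(x,\cdot)$ at $x$, over all $x\in\mathcal D$. By strong unique continuation, $1\le r<\infty$.

Let $Y_x$ be the degree-$r$ Taylor term of $K(x,\cdot)$ at $x$. All lower terms vanish, so the equation $\Delta_yK=-V_0K$ forces $Y_x$ to be harmonic. There is a point $x_0$ with $Y_{x_0}\ne0$.

In the interior of $\mathcal D$, the operator $\Gamma$ agrees with a parametrix of $-\Delta-V_0$ up to a smoothing operator. It is thus a classical pseudodifferential operator with principal symbol $|\xi|^{-2}$. The kernel of $\mathcal K$ is the kernel of $\Gamma$ multiplied by $K(x,y)$. In the standard expansion of its symbol, all terms with fewer than $r$ derivatives of $K$ vanish. Hence $\mathcal K$ has order $-2-r$ and principal symbol

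$$s(x,\xi)=(-\mathrm i)^r\,Y_x(\partial_\xi)|\xi|^{-2}=(2\mathrm i)^r\,r!\,\frac{Y_x(\xi)}{|\xi|^{2r+2}}.$$

The last equality is Hobson's identity $Y(\partial_\xi)\varphi(|\xi|^2)=2^rY(\xi)\varphi^{(r)}(|\xi|^2)$, valid for homogeneous harmonic $Y$ of degree $r$.

Since $\mathcal K$ is symmetric, $s$ is real, so $r$ is even. A nonzero homogeneous harmonic polynomial of positive degree has mean zero on the sphere and takes both signs. We can therefore choose $\xi$ with $s(x,\xi)\le-c<0$ for all $x$ near $x_0$. For smooth real $a$ supported near $x_0$,

$$\mathcal Q_\lambda\big(a\cos(t\,\xi\cdot x)\big)=t^{-2-r}\Big(\tfrac12\int s(x,\xi)a(x)^2\,dx+\mathcal O(t^{-1})\Big)\qquad\text{as }t\to\infty.$$

The remainder is uniform on the unit sphere of any finite-dimensional space of amplitudes $a$. Thus $\mathcal Q_\lambda$ is negative definite on subspaces of arbitrarily large dimension.

**Step 3: Passage to polynomials.** The form $\mathcal Q_\lambda(b)$ is continuous in $\lambda$ and in $b\in C(\bar{\mathcal D})$. By density, for each unit $\lambda$ orthogonal to the range, it is negative definite on a $2\nu^2$-dimensional space of polynomials. The same space works for nearby $\lambda$. By compactness, all these spaces can be chosen inside the space $\mathcal P$ of polynomials of some fixed degree. Enlarging the degree, we may also assume that $Df(0)\mathcal P$ is the whole range of $Df(0)$.

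Both $\ker Df(0)$ and the range have codimension at most $\nu^2$. So each of the negative subspaces meets $\ker Df(0)$ in dimension at least $\nu^2$, and Proposition B.1 applies to $f|_{\mathcal P}$. All norms on $\mathcal P$ are equivalent, so the resulting $b$ can be taken arbitrarily small in $C^m$. □
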